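\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\lra}{\hookrightarrow}
\newcommand{\lras}{\hookrightarrow^{*}}
\newcommand{\lrap}{\hookrightarrow^{+}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\tru}{\sy{tt}}
\newcommand{\fls}{\sy{ff}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\Ug}{U_{\sy{gus}}}
\newcommand{\Ua}{U_{\sy{and}}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\Var}{\mathrm{Var}}

\title{No Finite Orthogonal Term Rewriting System Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

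\begin{document}
\maketitle

\begin{abstract}
An interpretation between theories of the $\lambda\Pi$-calculus modulo theory transfers proofs for free, provided that it turns the rewrite rules of the source into conversions of the target. Can one target receive all the usual rules? For first-order rewriting this is Klop's question on universal rewrite systems, part of Problem~1 of the RTA list. We show that no finite orthogonal term rewriting system defines all the others. The obstruction extends to every target theory with finitely many orthogonal rules whose left-hand sides are algebraic, whatever its axioms. We then find its limits. One finite orthogonal system faithfully defines all finite orthogonal constructor systems. It also defines all finite orthogonal first-order systems if terms may be translated by tuples, of a length depending on the source. A finite system with a single trivial overlap defines them without tuples. Finally, a class of finite first-order systems has a common finite confluent first-order target exactly when it is contained in a recursively enumerable class of consistent systems.
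\end{abstract}

\section{Introduction}

In the $\lambda\Pi$-calculus modulo theory~\cite{CD}, a theory consists of typed constants and rewrite rules. Since each library comes with its own theory, sharing proofs requires translations between theories. Traversi\'e~\cite{Tra} introduced for this purpose an \emph{interpretation} that sends each term $t$ to two terms $t^*$ and $t^+$. Once the constants of the source have been interpreted, all its proofs are transferred, on one condition: the two sides of each rewrite rule must become convertible. If this fails, one can replace the rules by equational axioms~\cite{BDTW}, but computation steps then become explicit reasoning. It is natural to look for a common target, in the spirit of the theory $\mathcal U$~\cite{U}, in which the rules of the other theories still hold by computation.

The question is already open for first-order rules. In 1991, Klop asked which rewrite systems can be \emph{directly defined} in the $\lambda$-calculus, by choosing a term for each symbol so that rewrite steps become reductions. He observed that some orthogonal systems cannot, and continued: ``Are there universal rewrite systems, with respect to direct definability?'' These two questions form Problem~1 of the RTA list~\cite{RTA}.

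Earlier work mostly concerns the first question. Berarducci and B\"ohm~\cite{BB} define recursive functions over term algebras in the $\lambda$-calculus. Byun \textit{et al.}~\cite{BKOV} show that the forward-branching systems are the orthogonal systems with a translation that is uniform in the right-hand sides. The known counterexamples, such as Berry's function~\cite{Berry}, exploit the sequentiality of the $\lambda$-calculus. They do not exclude a stronger orthogonal target, since Berry's function is itself given by orthogonal rules. Universal calculi were studied by O'Donnell~\cite{OD} for other notions of simulation. To our knowledge, the second question has not been answered for orthogonal systems.

\paragraph{Contribution.} All our source systems are finite and first-order. We call a translation \emph{faithful} when it also reflects conversion.
\begin{enumerate}
\item For each finite orthogonal target, there is a terminating orthogonal system that it does not define (Theorem~\ref{thm_no}). The target may have $\beta$-reduction and arbitrary right-hand sides, but its left-hand sides must be algebraic. Faithfulness is not assumed, the rules need only become conversions, and terms may be translated by tuples of any fixed length. The result therefore covers the interpretation of~\cite{Tra}.
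\item An orthogonal constructor system with 22 rules faithfully defines all orthogonal constructor systems. With tuples of unbounded length, it faithfully defines all orthogonal systems. A system with 20 rules and one trivial overlap does so without tuples (Theorem~\ref{thm_yes}).
\item A class of systems has a common finite confluent first-order target if and only if it is contained in a recursively enumerable class of consistent systems (Theorem~\ref{thm_re}).
\end{enumerate}
The first result also bears on Klop's first question: direct definability in the $\lambda$-calculus, without a faithfulness requirement, is undecidable for orthogonal systems (Theorem~\ref{thm_undec}).

\paragraph{Outline of the paper.} Section~\ref{sec_sys} presents the systems and their interpretations. Section~\ref{sec_no} proves the impossibility theorem. Section~\ref{sec_yes} builds the two targets for orthogonal systems, and Section~\ref{sec_re} treats arbitrary confluent targets.

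\section{Rewrite Systems and Their Interpretations}
\label{sec_sys}

This section fixes the sources and the targets, and places Klop's and Traversi\'e's translations under one definition.

\subsection{Orthogonal Systems}

A \emph{system} is a first-order term rewriting system with finitely many symbols and rules. In a rule $\ell \lra r$, the term $\ell$ is not a variable and $\Var(r) \subseteq \Var(\ell)$. We write $\lras$ for reduction, $\lrap$ for nonempty reduction and $\equiv$ for conversion. A system is \emph{consistent} when distinct variables are not convertible.

A term \emph{matches} $p$ when it is an instance of $p$, and \emph{reaches} $p$ when one of its reducts matches $p$. Two terms are \emph{compatible} when some term matches both. The \emph{inner patterns} are the proper non-variable subterms of the left-hand sides, taken up to renaming.

\begin{definition}[Orthogonality]
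A system is orthogonal when its left-hand sides are linear, distinct rules have incompatible left-hand sides, and no inner pattern is compatible with a left-hand side. It is a constructor system when no inner pattern has the same root symbol as a left-hand side.
\end{definition}

To include the theories of the $\lambda\Pi$-calculus modulo theory among the targets, we use its untyped terms
\[ t,u,A,B ::= c \mid x \mid \mathtt{TYPE} \mid \mathtt{KIND} \mid \Pi(x:A).\,B \mid \lambda(x:A).\,t \mid t\ u. \]
A term is \emph{algebraic} when it has the form $c\ p_1 \ldots p_n$, where $n \geq 0$ and each $p_i$ is a variable or is algebraic. A \emph{$\lambda$-system} consists of $\beta$-reduction and finitely many rules $\ell \lra r$, with $\ell$ algebraic and containing the free variables of $r$. We regard application as a binary symbol, so partial applications count as subterms. We regard $\beta$ as a rule with left-hand side $\Lambda\ y$, where the inner pattern $\Lambda$ is matched exactly by the abstractions. Orthogonality is then defined as above.

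By currying, an orthogonal system gives an orthogonal $\lambda$-system. The pure $\lambda$-calculus, with dummy annotations, is contained in the $\lambda$-system whose only rule is $\beta$.

\begin{lemma}
\label{lem_persist}
An orthogonal system or $\lambda$-system is confluent. If a term matches an inner pattern $p$, then so do all its reducts.
\end{lemma}

\begin{proof}
Left-linear higher-order pattern systems whose critical pairs are all trivial are confluent~\cite{OR}. The subterms at the non-variable positions of $p$ match inner patterns, so they are not redexes. Each step thus takes place at or below a variable of the linear term $p$, or inside the abstraction when $p = \Lambda$.
\end{proof}

\subsection{Interpretations}

For each variable $x$, we take $d$ variables $x^1, \ldots, x^d$, where $d \geq 1$.

\begin{definition}[Interpretation]
Let $R$ be a system, and $U$ be a system or a $\lambda$-system. Choose, for each $n$-ary symbol $f$ of $R$ and each $j \leq d$, a term $f^j$ of $U$ whose free variables are among the $x_i^k$ with $i \leq n$ and $k \leq d$. The components of a term are defined by
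\[ (x)^j := x^j \qquad\qquad f(t_1,\ldots,t_n)^j := f^j[x_i^k \leftarrow t_i^k]_{i,k}. \]
This is an interpretation of dimension $d$ when $\ell^j \equiv r^j$ for all rules $\ell \lra r$ of $R$ and all $j$. It is a definition when $\ell^j \lrap r^j$ for all rules and all $j$, and a direct definition when moreover $d = 1$. It is faithful when $t^1 \equiv u^1$ implies $t \equiv u$, for all terms $t$ and $u$, open or closed.
\end{definition}

In dimension one, we write $t^\circ$ for $t^1$ and identify $x^1$ with $x$.

\begin{example}[Theories with prelude encoding]
\label{ex_prelude}
The prelude encoding of~\cite{Tra} provides a type $\Set$ of sorts, a sort $o$ of propositions, and the type families $\El$ and $\Prf$. Its four rules form an orthogonal $\lambda$-system. For an orthogonal system $R$, let $\mathbb S_R$ extend it with a sort $\iota : \Set$, a constant $f : \El\ \iota \to \cdots \to \El\ \iota$ for each symbol of $R$, and the rules of $R$.

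An interpretation of $\mathbb S_R$ in a theory $\mathbb T$, in the sense of~\cite[Definition~4]{Tra}, gives closed terms $c^*$ and $c^+$ of prescribed types for each constant $c$. It sets $(t\ u)^* = t^*\ u^*\ u^+$ and $(t\ u)^+ = t^+\ u^*\ u^+$, and requires $\ell^* \equiv r^*$ and $\ell^+ \equiv r^+$ for each rule. It therefore yields an interpretation of $R$ of dimension two, with
\[ f^1 := f^*\ x_1^1\ x_1^2 \ldots x_n^1\ x_n^2 \qquad\qquad f^2 := f^+\ x_1^1\ x_1^2 \ldots x_n^1\ x_n^2. \]
\end{example}

\begin{example}[Independent observers]
For $n \geq 1$, the system $R_n$ has two constants $a$ and $c$, a symbol $g$ of arity $n+2$, unary symbols $h_1, \ldots, h_n$, and the rules
\begin{align*}
g(c,\ldots,c,z,w) &\lra z \\
h_i(g(x_1,\ldots,x_{i-1},a,x_{i+1},\ldots,x_n,z,w)) &\lra w \qquad (1 \leq i \leq n).
\end{align*}
It is orthogonal, since $a$ and $c$ are distinct. It terminates, since each step decreases the size.
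\end{example}

\section{Orthogonal Targets Are Not Universal}
\label{sec_no}

Throughout this section, the target is an orthogonal $\lambda$-system with $N$ inner patterns. We take a constant $\omega$ that occurs in no rule, and count it as one more inner pattern. Lemma~\ref{lem_persist} remains true.

\subsection{Lazy Evaluation}

\paragraph{Intuition.} To extract $w$, the observer $h_i$ must find some inner pattern of the target at the root of the translation of $g(\ldots,a,\ldots)$. If there are many observers, two of them find the same pattern, for different reasons. In an orthogonal target, one pattern cannot have two independent causes. It must then appear without any $a$, and this prevents $g(c,\ldots,c,z,w)$ from collapsing to $z$.

The uniqueness of causes is a form of Berry's stability~\cite{Berry}, studied for rewriting by Melli\`es~\cite{Mel}. We prove the form that we need by evaluating a term only as far as a pattern requires.

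\paragraph{Formal definition.} We define three relations by mutual induction: $t \Downarrow_p u$ for $p$ a variable or an inner pattern, $t \downarrow_p u$ for $p$ an inner pattern or a left-hand side, and $t \rightsquigarrow u$.
\begin{itemize}
\item $t \downarrow_p t$ if $p$ is a constant or $\Lambda$, and $t$ matches $p$.
\item $t_1\ t_2 \downarrow_{p_1\,p_2} u_1\ u_2$ if $t_1 \Downarrow_{p_1} u_1$ and $t_2 \Downarrow_{p_2} u_2$.
\item $t \rightsquigarrow t'$ if $t \downarrow_\ell v$ for a left-hand side $\ell$, and $t'$ is the contractum of the redex $v$.
\item $t \Downarrow_p t$ if $p$ is a variable.
\item $t \Downarrow_p u$ if $p$ is an inner pattern, and either $t \downarrow_p u$, or $t \rightsquigarrow t'$ and $t' \Downarrow_p u$.
\end{itemize}
If $t \Downarrow_p u$ or $t \downarrow_p u$, then $t \lras u$ and $u$ matches $p$. The three relations are closed under substitution. The next proof follows the inductive approach to standardization~\cite{Kas}.

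\begin{proposition}[Completeness]
\label{prop_complete}
If $t$ reaches an inner pattern $p$, then $t \Downarrow_p v$ for some $v$.
\end{proposition}

\begin{proof}
Let $\rhd$ be the least relation such that:
\begin{enumerate}
\item[(a)] variables, constants, $\mathtt{TYPE}$ and $\mathtt{KIND}$ are related to themselves, and two applications, abstractions or products are related when their immediate subterms are;
\item[(b)] if $t \rightsquigarrow t'$ and $t' \rhd u$, then $t \rhd u$.
\end{enumerate}
This relation is reflexive. By induction on $t \rhd u$, if $\theta \rhd \theta'$ pointwise then $t\theta \rhd u\theta'$. Write $v \rhd_p u$ when $v$ and $u$ match $p$, and $v \rhd u$ has a derivation that uses (a) at all the non-variable positions of $p$.

First, let $p$ be a variable or an inner pattern. If $t \rhd u$ and $u$ matches $p$, then $t \Downarrow_p v$ for some $v \rhd_p u$. If $p$ is a variable, take $v = t$. Otherwise we use induction on $t \rhd u$. In case (b), apply the induction hypothesis to $t'$. In case (a), take $v = t$ if $p$ is a constant or $\Lambda$, and apply the induction hypothesis to both subterms if $p$ is an application.

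Second, if $t \rhd u$ and $u \lra u'$, then $t \rhd u'$. We again use induction on $t \rhd u$. The induction hypothesis applies directly, except in case (a) when $u$ is itself the contracted redex, with left-hand side $\ell$. We then have $t \downarrow_\ell v$ for some $v \rhd_\ell u$. This is immediate if $\ell$ is a constant, and otherwise follows from the first claim applied to the two subterms. If $\ell \lra r$ is an algebraic rule, then $v = \ell\theta$ and $u = \ell\theta'$ with $\theta \rhd \theta'$, so $t \rightsquigarrow r\theta \rhd r\theta' = u'$. For $\beta$, we have $v = (\lambda(x:A).\,b)\ s$ and $u = (\lambda(x:A').\,b')\ s'$ with $b \rhd b'$ and $s \rhd s'$, so $t \rightsquigarrow b[x \leftarrow s] \rhd u'$. We conclude by (b).

By reflexivity and the second claim, $t \lras u$ implies $t \rhd u$. The first claim ends the proof.
\end{proof}

\begin{proposition}[Stability]
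\label{prop_stable}
Let $\sigma$ and $\tau$ be substitutions of closed terms, with disjoint domains. If $t\sigma$ and $t\tau$ reach the same inner pattern $p$, then $t$ reaches $p$.
\end{proposition}

\begin{proof}
We show, for all $t$ and $p$, that if $t\sigma \Downarrow_p u_1$ and $t\tau \Downarrow_p u_2$, then $t \Downarrow_p u$ for some $u$ with $u_1 = u\sigma$ and $u_2 = u\tau$, and likewise for $\downarrow_p$. This suffices by Proposition~\ref{prop_complete}. We use induction on the total size of the two derivations.

If $p$ is a variable, take $u = t$. Otherwise $t$ is not a variable, because one of $t\sigma$ and $t\tau$ would then be a variable and would have no derivation. Hence $t$, $t\sigma$ and $t\tau$ have the same outermost form.
\begin{itemize}
\item \underline{Relation $\downarrow_p$:} If $p$ is a constant or $\Lambda$, take $u = t$. If $p$ is an application, apply the induction hypothesis to the two subterms of $t$.

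\item \underline{Relation $\Downarrow_p$:} The two derivations begin with judgments $t\sigma \downarrow_{q} v_1$ and $t\tau \downarrow_{q'} v_2$, where each of $q$ and $q'$ is either $p$ or a left-hand side.

We claim that $q$ and $q'$ are compatible. If $t$ is not an application, it matches both. Otherwise, write $t = t_1\ t_2$, $q = q_1\ q_2$ and $q' = q'_1\ q'_2$. The term $t_i\sigma\tau = t_i\tau\sigma$ reaches both $q_i$ and $q'_i$, which are variables or inner patterns. By Lemma~\ref{lem_persist}, one of its reducts matches both. The claim follows by linearity.

By orthogonality, either $q = q' = p$, or $q$ and $q'$ are the left-hand side of the same rule. In both cases, the induction hypothesis gives $t \downarrow_q v$ with $v_1 = v\sigma$ and $v_2 = v\tau$. In the first case we are done. In the second, let $t'$ be the contractum of $v$, so that $t \rightsquigarrow t'$. The remaining derivations are those of $t'\sigma \Downarrow_p u_1$ and $t'\tau \Downarrow_p u_2$, and the induction hypothesis applies to them. \qedhere
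\end{itemize}
\end{proof}

\begin{proposition}[Observation]
\label{prop_observe}
Let $H$ be a term without $\omega$, whose free variables are among $y^1, \ldots, y^d$. If $H[y^j \leftarrow G^j]_j \lras \omega$, then some $G^j$ reaches an inner pattern, possibly $\omega$.
\end{proposition}

\begin{proof}
Suppose not, and let $\mathcal G$ be the set of all reducts of the $G^j$. Consider the terms $K\theta$, where $K$ does not contain $\omega$ and $\theta$ maps all the free variables of $K$ into $\mathcal G$. By renaming, we may assume that each free variable occurs once in $K$.

These terms are closed under reduction. A step inside a substituted term only changes $\theta$. For any other step, no non-variable position of the left-hand side is the root of a substituted term, because no element of $\mathcal G$ matches an inner pattern. The redex is therefore present in $K$, and the result is $K'\theta$ with $K \lra K'$. This step creates neither $\omega$ nor a free variable.

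Thus $\omega = K\theta$ for some such $K$ and $\theta$. Then $K$ is a variable and $\omega \in \mathcal G$, a contradiction.
\end{proof}

\subsection{The Impossibility Theorem}

\begin{theorem}[No universal orthogonal target]
\label{thm_no}
Let $U$ be an orthogonal $\lambda$-system with $N$ inner patterns, including $\Lambda$. If $n > d(N+1)$, then $R_n$ has no interpretation of dimension $d$ in $U$.
\end{theorem}

\begin{proof}
Suppose that it has one, and choose $\omega$ outside the rules and the terms of the interpretation. Define
\[ G^j := g(x_1,\ldots,x_n,z,w)^j[w^1 \leftarrow \omega] \qquad\qquad \sigma_i := [x_i^k \leftarrow a^k]_{k \leq d}. \]
The terms $a^k$ are closed, and the $\sigma_i$ have disjoint domains. The first component of the rule for $h_i$ gives
\[ h_i(y)^1[y^j \leftarrow G^j\sigma_i]_j \equiv \omega. \]
By confluence, the left-hand term reduces to $\omega$. By Proposition~\ref{prop_observe}, there are an index $j$ and an inner pattern $p$ such that $G^j\sigma_i$ reaches $p$.

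Counting $\omega$, there are $d(N+1)$ pairs $(j,p)$. So the same pair is obtained for two distinct indices $i$ and $i'$. By Proposition~\ref{prop_stable}, $G^j$ itself reaches $p$. So does its instance $G^j[x_m^k \leftarrow c^k]_{m,k}$. By the rule for $g$, this instance is convertible to the variable $z^j$. Lemma~\ref{lem_persist} implies that $z^j$ matches $p$, which is impossible.
\end{proof}

\begin{corollary}
\label{cor_no}
No orthogonal system directly defines all terminating orthogonal systems. If the rules of a theory $\mathbb T$ with prelude encoding form an orthogonal $\lambda$-system with $N$ inner patterns, then $\mathbb S_{R_{2N+3}}$ has no interpretation in $\mathbb T$, nor in any extension of $\mathbb T$ by constants and axioms.
\end{corollary}

\begin{proof}
For the first claim, curry the target and take $d = 1$. For the second, take $d = 2$ and use Example~\ref{ex_prelude}. New constants and axioms do not change $N$.
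\end{proof}

\subsection{Definability in the $\lambda$-Calculus}

\begin{theorem}[Undecidability]
\label{thm_undec}
It is undecidable whether an orthogonal system has a direct definition, not necessarily faithful, in the pure $\lambda$-calculus with $\beta$-reduction.
\end{theorem}

\begin{proof}
For a closed term $M$ of combinatory logic, let $R_M$ consist of combinatory logic, the three rules of $R_3$ for the $h_i$, and the rule $g(c,c,c,z,w) \lra M\,w\,z$. It is orthogonal.

If $M\,w\,z \lras z$, a direct definition of $R_M$ would give an interpretation of $R_3$. This contradicts Theorem~\ref{thm_no} with $N = d = 1$. If $M\,w\,z \lras w$, translate the combinators as usual. With $I = \lambda x.\,x$, take $a^\circ = c^\circ = I$, $h_i(y)^\circ = y$ and $g(x_1,x_2,x_3,z,w)^\circ = I\,(M^\circ\,w\,z)$. This is a direct definition. Since combinatory logic represents all partial recursive functions, these two sets of terms $M$ are recursively inseparable.
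\end{proof}

\section{Two Universal Targets}
\label{sec_yes}

Theorem~\ref{thm_no} uses a defined symbol inside a left-hand side of the source, a bound on the dimension, and the absence of overlaps in the target. We now show, with a single construction, that each of the three is needed.

\subsection{The Targets}

The systems $\Ug$ and $\Ua$ share the constants $\tru$ and $\fls$ and the rules
\begin{gather*}
\sy{fst}\pr{x}{y} \lra x \qquad \sy{snd}\pr{x}{y} \lra y \qquad \sy{open}(\sy{box}(x)) \lra x \\
\sy{if}(\tru,x,y) \lra x \qquad \sy{if}(\fls,x,y) \lra y.
\end{gather*}
The system $\Ug$ also has a form of Berry's function, where $\vec x = x_1,x_2,x_3,x_4$:
\begin{gather*}
\sy{gus}(\tru,y,\fls,\vec x) \lra x_1 \qquad \sy{gus}(\fls,\tru,y,\vec x) \lra x_2 \qquad \sy{gus}(y,\fls,\tru,\vec x) \lra x_3 \\
\sy{gus}(\fls,\fls,\fls,\vec x) \lra x_4 \qquad \sy{gus}(\tru,\tru,\tru,\vec x) \lra x_4.
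\end{gather*}
The system $\Ua$ has instead the dual of parallel disjunction~\cite{Plo}:
\[ \sy{and}(\tru,\tru) \lra \tru \qquad \sy{and}(\fls,y) \lra \fls \qquad \sy{and}(y,\fls) \lra \fls. \]
In each system, we call \emph{basic} the nine symbols introduced so far. We add an interpreter, with a new symbol $\hat s$ for each basic symbol $s$, of the same arity:
\begin{gather*}
\sy{run}(\hat s(y_1,\ldots,y_k),z,x) \lra s(\sy{run}(y_1,z,x),\ldots,\sy{run}(y_k,z,x)) \\
\sy{run}(\sy{in},z,x) \lra x \qquad \sy{run}(\sy{self}(y),z,x) \lra \sy{call}(z,\sy{run}(y,z,x)) \\
\sy{call}(z,x) \lra \sy{run}(z,z,x).
\end{gather*}
Both are left-linear constructor systems. The system $\Ug$ is orthogonal. The only overlap of $\Ua$ is $\sy{and}(\fls,\fls)$, where both rules give $\fls$. Hence both are confluent~\cite{OR}.

A \emph{code} is a closed term built from $\sy{in}$, $\sy{self}$ and the $\hat s$. A \emph{program} $B$ is a term built from a variable $x$, a unary symbol $F$ and the basic symbols. Its code $\code B$ replaces $x$, $F$ and $s$ by $\sy{in}$, $\sy{self}$ and $\hat s$. Once $B$ is fixed, we read $F(u)$ as $\sy{call}(\code B,u)$. The interpreter then gives $F(u) \lrap B[x \leftarrow u]$.

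We write $[u_1,\ldots,u_m]$ for the list $\pr{u_1}{\ldots\pr{u_m}{\fls}\ldots}$, and $u.i$ for $\sy{fst}(\sy{snd}^{i-1}(u))$. Lists may be indexed by any finite set, through a fixed enumeration. The \emph{tag} $\#i$ is the list with $\tru$ at index $i$ and $\fls$ elsewhere.

\subsection{Interpretation of Terms}

\paragraph{Intuition.} The translation of $f(t_1,\ldots,t_n)$ tests the rules for $f$. If all the tests fail, it places its root symbol and its arguments in a box, where an enclosing term can read them. This resembles Thatte's transformation into constructor systems~\cite{Tha}. The difficulty is that a test may be blocked by a variable. In $\Ua$, one failed test rejects a rule, even if the others are blocked. In $\Ug$, we can only choose between pairwise incompatible patterns. Different components therefore take care of different inner patterns.

\paragraph{Components.} Fix an orthogonal system $R$ with $N$ inner patterns. A \emph{pattern} is a left-hand side or an inner pattern of $R$. We choose a dimension $d$, and for each component $q \leq d$ a set of inner patterns that it \emph{serves}, such that:
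\begin{enumerate}
\item[(S1)] two inner patterns $p$ and $p'$ that are equal or incompatible are served by a common component $\kappa(p,p')$;
\item[(S2)] if the target is $\Ug$ and $f$ is the root of a left-hand side, then the inner patterns with root $f$ served by any one component are pairwise incompatible.
\end{enumerate}
If the target is $\Ua$, or if $R$ is a constructor system, we take a single component that serves all the inner patterns. Otherwise, we take one component for each set $\{p,p'\}$ as in (S1), serving exactly $p$ and $p'$. In that case $1 \leq d \leq N(N+1)/2$.

For $t = f(t_1,\ldots,t_n)$, we define
\[ e_t := [\,[t_1^1,\ldots,t_1^d],\ \ldots,\ [t_n^1,\ldots,t_n^d]\,] \qquad\qquad t^q := F(\pr{\#(f,q)}{e_t}). \]
It remains to write the program $B$. The terms below depend on a list of arguments $e$.

\paragraph{Tests.} Patterns are linear, so two incompatible patterns carry different function symbols at some common position. For each such pair we fix a minimal position of this kind, called its \emph{clash}.

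Let $p$ and $p'$ be patterns with the same root. Let $\pi$ be their clash if they are incompatible, or any non-root, non-variable position if $p = p'$. Along the prefixes of $\pi$, set
\[ A_\varepsilon := e \qquad Q_{\rho i} := \sy{open}\bigl(A_\rho.i.\kappa(p|_{\rho i},p'|_{\rho i})\bigr) \qquad A_{\rho i} := \sy{snd}(Q_{\rho i}). \]
The subterms $p|_{\rho i}$ and $p'|_{\rho i}$ are equal or incompatible inner patterns, so $\kappa$ is defined on them. The \emph{test} at $\pi$ is $\sy{fst}(Q_\pi).g$, where $g$ is the symbol of $p$ at $\pi$. We write it $T_{p,\pi}$ when $p = p'$, and $D_{p,p'}$ when $\pi$ is the clash.

For a left-hand side $\ell$, let $\gamma_\ell$ be the substitution that sends $y^k$ to $A_\rho.i.k$ whenever the variable $y$ is at position $\rho i$ in $\ell$. Here $A_\rho$ is built for $p = p' = \ell$.

\paragraph{Tournaments.} The next construction is in the spirit of the result that Berry's function defines the stable first-order Boolean functions~\cite{PP}. Let $I$ be a nonempty set of pairwise incompatible patterns with the same root, and let $u = (u_p)_{p \in I}$ be a family of terms. We set
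\[ W_{\{p\}}(u) := u_p \qquad\qquad W_{\{p,p'\}}(u) := \sy{if}(D_{p,p'},u_p,u_{p'}). \]
If $I$ is larger, we choose distinct $p_1,p_2,p_3 \in I$. Let $I_j = I \setminus \{p_j\}$, and let $\delta_j$ be the family with $\tru$ at $p_j$ and $\fls$ elsewhere. Restricting families as needed, we set
\[ W_I(u) := \sy{gus}\bigl(W_{I_3}(\delta_1),\ W_{I_1}(\delta_2),\ W_{I_2}(\delta_3),\ u_{p_1},\ u_{p_2},\ u_{p_3},\ W_{I_1}(u)\bigr). \]

\begin{lemma}
\label{lem_tour}
Let $p \in I$. If $D_{p,p'} \lras \tru$ and $D_{p',p} \lras \fls$ for all other $p' \in I$, then $W_I(u) \lras u_p$.
\end{lemma}

\begin{proof}
We use induction on the size of $I$, the sizes one and two being immediate. The induction hypothesis applies to $I_j$ whenever $p \neq p_j$. So the first three arguments of $\sy{gus}$ reduce to $(\tru,-,\fls)$ if $p = p_1$, to $(\fls,\tru,-)$ if $p = p_2$, and to $(-,\fls,\tru)$ if $p = p_3$. In each case a rule selects $u_p$. For any other $p$ they reduce to $(\fls,\fls,\fls)$, and we obtain $W_{I_1}(u) \lras u_p$.
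\end{proof}

\paragraph{The program.} For a left-hand side $\ell$ with root $f$, let $T_1, \ldots, T_m$ be the tests $T_{\ell,\pi}$. In $\Ua$, we set
\[ M_{\ell,q} := \sy{and}(T_1,\ldots\sy{and}(T_m,\tru)\ldots). \]
In $\Ug$, let $I$ consist of the left-hand sides with root $f$ and the inner patterns with root $f$ served by $q$. They are pairwise incompatible, by orthogonality and (S2). We set $M_{\ell,q} := W_I(u)$, where
\[ u_\ell := \sy{if}(T_1,\ldots\sy{if}(T_m,\tru,\fls)\ldots,\fls) \qquad\qquad u_p := \fls \quad (p \neq \ell). \]
If $\ell_1 \lra r_1, \ldots, \ell_k \lra r_k$ are the rules with root $f$, where $k \geq 0$, we define
\[ B_{f,q}(e) := \sy{if}\bigl(M_{\ell_1,q},\ r_1^q\gamma_{\ell_1},\ \ldots\ \sy{if}(M_{\ell_k,q},\ r_k^q\gamma_{\ell_k},\ \sy{box}\pr{\#f}{e})\ldots\bigr). \]
Finally, $B$ is a chain of conditionals, ending with $\fls$, that selects $B_{f,q}(\sy{snd}(x))$ when $\sy{fst}(x).(f,q)$ is $\tru$. Thus $t^q \lrap B_{f,q}(e_t)$ for every term $t$ with root $f$.

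\subsection{Interpretation of Systems}

\begin{proposition}[Simulation]
\label{prop_sim}
Let $p$ be a pattern with root $f$, and $q$ be a component.
\begin{enumerate}
\item If $p$ is an inner pattern served by $q$, then $p^q \lras \sy{box}\pr{\#f}{e_p}$.
\item If $p \lra r$ is a rule, then $p^q \lrap r^q$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on the size of $p$, and take $e = e_p$. Consider a test built from two patterns, one of which is $p$. At each nonempty prefix $\rho$ of its position, the selected component serves $p|_\rho$. Following these prefixes in order and using the induction hypothesis, we get $Q_\rho \lras \pr{\#g}{e_{p|_\rho}}$, where $g$ is the root of $p|_\rho$. It follows that
\[ T_{p,\pi} \lras \tru \qquad D_{p,p'} \lras \tru \qquad D_{p',p} \lras \fls \]
whenever these tests are defined.

Let $\ell$ be a left-hand side with root $f$. Then $M_{\ell,q}$ reduces to $\tru$ if $\ell = p$, and to $\fls$ otherwise. In $\Ug$, this is Lemma~\ref{lem_tour}, since $p \in I$. In $\Ua$, the case $\ell = p$ is clear. If $\ell \neq p$, these patterns are incompatible. As there is only one component, the test $T_{\ell,\pi}$ at their clash is the term $D_{\ell,p}$. It reduces to $\fls$, and so does the parallel conjunction.

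In the first case of the statement, $B_{f,q}(e_p)$ thus reduces to the box. In the second, it reduces to $r^q\gamma_p$, and our description of the $Q_\rho$ gives $y^k\gamma_p \lras y^k$ for each variable $y$ of $p$.
\end{proof}

The source need not terminate, so we cannot prove faithfulness by comparing normal forms. We use an ordered algebra in which reduction can only increase the value, that is, a quasi-model in the sense of~\cite{Zan} for the opposite order.

\begin{proposition}[Faithfulness]
\label{prop_faith}
If $t^1 \equiv u^1$ in the target, then $t \equiv u$ in $R$.
\end{proposition}

\begin{proof}
\emph{Trees.} Let $\mathcal A$ be the algebra of conversion classes $|t|$ of terms of $R$. A tuple $(f,\vec a)$, with $\vec a$ in $\mathcal A$, \emph{matches} the pattern $f(\vec p)$ when there is a substitution $\theta$ with $a_i = |p_i\theta|$ for all $i$. It is \emph{rigid} when it matches no left-hand side. We note two facts.
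\begin{itemize}
\item A class equals $f(\vec a)$ for at most one rigid tuple. Indeed, a term $f(\vec t)$ whose tuple $(f,|\vec t|)$ is rigid admits no reduction with a root step, and we conclude by confluence.
\item A tuple that matches an inner pattern is rigid. Otherwise, Lemma~\ref{lem_persist} applied to each argument would give a term matching both this pattern and a left-hand side.
\end{itemize}
We unfold any tuple $(f,\vec a)$ into a possibly infinite tree. Its root has label $f$, and its children carry the classes $a_i$. A node carrying the class of a rigid tuple $(g,\vec b)$ has label $g$ and children carrying the $b_i$. Any other node is an unlabelled leaf. By the two facts and linearity, the tuple matches a pattern $p$ exactly when the tree has the symbols of $p$ at all the non-variable positions of $p$. The node at the position of a variable $y$ then carries $|y\theta|$.

\emph{The algebra.} Let $V$ be the set of finite binary trees with leaves in $\mathcal A \uplus \{\tru,\fls\}$. Our carrier is the disjoint union of $V$, the set of codes, and $\{\bot\}$. We set $v \sqsubseteq v'$ when $v = \bot$ or $v = v'$. Let $e(\vec a) \in V$ be the list whose $i$-th entry is a list of $d$ copies of $a_i$. The operations are as follows, with value $\bot$ in all unspecified cases.
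\begin{itemize}
\item $\tru$ and $\fls$ denote themselves. Pairing on $V$ and the code symbols on codes act freely.
\item $\sy{fst}$ and $\sy{snd}$ are the projections on pairs, and send the leaves of $V$ to $\fls$.
\item For rigid $(f,\vec a)$, $\sy{box}$ sends $\pr{\#f}{e(\vec a)}$ to the class $f(\vec a)$, and $\sy{open}$ sends this class back to $\pr{\#f}{e(\vec a)}$. On the rest of $V$, $\sy{open}$ returns $\fls$.
\item $\sy{if}$, $\sy{gus}$ and $\sy{and}$ return the value prescribed by a rule, when one applies.
\item $\sy{call}(\code B,\pr{\#(f,q)}{e(\vec a)}) = f(\vec a)$.
\item When its first argument is a code, $\sy{run}$ is defined by its rules, by recursion on that code.
\end{itemize}
All these operations are monotone. If each variable $y^k$ has value $|y\theta|$, then each component $t^q$ has value $|t\theta|$.

\emph{The rules.} We claim that each rule $\ell \lra r$ of the target satisfies $\ell \sqsubseteq r$ under every valuation. This is immediate, except for the rule of $\sy{call}$. For that rule, we must show that $B_{f,q}(e)$ has value $f(\vec a)$ when $e$ has value $e(\vec a)$.

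By induction on $\rho$, the value of $Q_\rho$ is $\pr{\#g}{e(\vec b)}$ if the tree of $(f,\vec a)$ has at $\rho$ the class of a rigid tuple $(g,\vec b)$, and is $\fls$ otherwise. Hence every test has value $\tru$ or $\fls$, and says whether the tree has the tested symbol at the tested position.

It follows that $M_{\ell,q}$ has value $\tru$ if $(f,\vec a)$ matches $\ell$, and $\fls$ otherwise. This is clear in $\Ua$. In $\Ug$, the five rules of $\sy{gus}$ cover all triples of Booleans, so by induction $W_I(u)$ always has the value of one of the $u_p$. If $\ell$ is not matched, all the $u_p$ have value $\fls$. If it is matched, each $D_{\ell,p}$ has value $\tru$ and each $D_{p,\ell}$ has value $\fls$. The induction of Lemma~\ref{lem_tour}, read on values, then gives the value of $u_\ell$, which is $\tru$.

If $(f,\vec a)$ matches the left-hand side of some rule, the value of $B_{f,q}(e)$ is therefore $|r\theta| = |\ell\theta| = f(\vec a)$ for such a rule $\ell \lra r$. Otherwise the tuple is rigid, and the box has value $f(\vec a)$. This proves the claim.

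\emph{Conclusion.} Give each $y^k$ the value $|y|$. By confluence, $t^1$ and $u^1$ have a common reduct, with some value $v$. By the claim and monotonicity, $|t| \sqsubseteq v$ and $|u| \sqsubseteq v$. Hence $|t| = |u|$.
\end{proof}

Propositions~\ref{prop_sim} and~\ref{prop_faith}, with our choices of components, give the following theorem.

\begin{theorem}[Universal targets]
\label{thm_yes}
Let $R$ be a finite orthogonal first-order system with $N$ inner patterns.
\begin{enumerate}
\item If $R$ is a constructor system, it has a faithful direct definition in $\Ug$.
\item $R$ has a faithful definition in $\Ug$ of dimension at most $\max(1,N(N+1)/2)$.
\item $R$ has a faithful direct definition in $\Ua$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor_yes}
There is a finite theory $\mathbb T$ with prelude encoding in which $\mathbb S_R$ has an interpretation, in the sense of~\cite{Tra}, for every orthogonal system $R$. For terms $t$ and $u$ of $R$, we have $t^* \equiv u^*$ if and only if $t \equiv u$.
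\end{corollary}

\begin{proof}
Let $\mathbb T$ have a sort $\upsilon : \Set$, a proposition $P : \El\ o$, and two disjoint copies of $\Ua$, acting on $\El\ \upsilon$ and on $\Prf\ P$. Its rules are confluent with $\beta$~\cite{OR}, and the new rules preserve types because each copy is single-sorted. Take $\iota^* := \upsilon$ and $\iota^+ := \lambda(x : \El\ \upsilon).\,P$. The parameters of the prelude encoding give $(\El\ \iota)^* \equiv \El\ \upsilon$ and $(\El\ \iota)^+\ x \equiv \Prf\ P$.

Let $f^*$ and $f^+$ both abstract over $x_1^*, x_1^+, \ldots, x_n^*, x_n^+$. The body of $f^*$ is $f^\circ$ in the first copy, on the $x_i^*$. The body of $f^+$ is $f^\circ$ in the second copy, on the $x_i^+$. These terms have the required types, and $t^*$ and $t^+$ $\beta$-reduce to the two copies of $t^\circ$. Such first-order terms reduce only by the rules of $\Ua$. We conclude by confluence and Theorem~\ref{thm_yes}.
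\end{proof}

\section{Confluent Targets}
\label{sec_re}

We finally allow any confluent first-order target, left-linear or not. The only remaining obstruction then comes from computability.

\subsection{Orienting Equations}

\begin{lemma}
\label{lem_orient}
Let $E$ be a finite set of equations over a finite signature with a constant $0$ and a binary symbol $\lhd$. Suppose that $E$ contains $x \lhd y = x$ and does not prove $x = y$. Then there is a confluent system, whose rules are consequences of $E$, in which $t \lrap u$ whenever $E \vdash t = u$, the term $t$ is not a variable, and $\Var(u) \subseteq \Var(t)$.
\end{lemma}

\begin{proof}
Let $\lhd$ associate to the left. For all symbols $f$, including $\lhd$, and all argument indices $i$, take the rules
\begin{gather*}
f(\vec x) \lra f(\vec x) \lhd f(\vec x) \qquad x \lhd y \lra x \qquad x \lhd y \lra x \lhd y \lhd y \\
x \lhd f(\vec y) \lra x \lhd y_i \qquad x \lhd y_1 \lhd \cdots \lhd y_n \lhd y \lra x \lhd f(\vec y) \lhd y \\
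f(\vec x) \lhd y \lra f(x_1,\ldots,x_i \lhd y,\ldots,x_n).
\end{gather*}
For each equation $l = r$ of $E$, read in both directions, add $l \lhd y_1 \lhd \cdots \lhd y_n \lhd y \lra r$, where the $y_i$ are the variables of $r$ absent from $l$, and $y$ is fresh. All these rules follow from $E$.

If $\Var(v) \subseteq \Var(t)$, then $s \lhd t \lras s \lhd v \lhd t$ for every $s$, by induction on $v$. For a variable, duplicate $t$ and descend to this variable in the first copy. For $f(\vec v)$, produce the $v_i$ in turn and assemble them.

Next, if $s'$ is obtained from $s$ by one use of an equation and $\Var(s') \subseteq \Var(t)$, then $s \lhd t \lras s' \lhd t$. Indeed, duplicate $t$, push one copy down to the position of the step, produce there the instances of the $y_i$, and apply the rule of the equation.

Now take an equational proof of $t = u$ as in the statement, and replace by $0$ all its variables that are not in $t$. Following its steps gives $t \lra t \lhd t \lras u \lhd t \lra u$.

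For confluence, suppose that $t \equiv u$. If $t$ is a variable, it occurs in $u$ because $E$ does not prove $x = y$, so $u \lras t$. The case where $u$ is a variable is symmetric. Otherwise, let $v$ be $u$ with the variables not in $t$ replaced by $0$. Then $E$ proves $t = v$ and $u = v$, and both terms reduce to $v$.
\end{proof}

\subsection{Classes with a Common Target}

The next construction uses auxiliary symbols to present an enumerable theory finitely, following an idea of Kleene and of Craig and Vaught~\cite{CV}, used for data types by Bergstra and Tucker~\cite{BT}.

\begin{theorem}[Criterion]
\label{thm_re}
For a class $\mathcal C$ of finite first-order systems, the following are equivalent.
\begin{enumerate}
\item Some confluent system gives a faithful direct definition of each member of $\mathcal C$.
\item Some consistent system gives a direct definition of each member of $\mathcal C$.
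\item $\mathcal C$ is contained in a recursively enumerable class of consistent systems.
\end{enumerate}
\end{theorem}

\begin{proof}
Confluent systems are consistent, so (1) implies (2). The systems directly definable in a given consistent system are consistent, and we can enumerate them by searching for the terms $f^\circ$ and the reductions. So (2) implies (3).

Assume (3), with $\mathcal C$ nonempty. Enumerate the larger class as $S_0, S_1, \ldots$, make the signatures disjoint, and effectively assign distinct numbers $m_f$ to their symbols. Fix a primitive recursive bijective pairing on $\mathbb N$, with primitive recursive projections $\sy{fst}$ and $\sy{snd}$. Lists now end with $0$. Using numerals and a binary symbol $\sy{op}$, set
\[ f(x_1,\ldots,x_n)^\circ := \sy{op}(m_f,[x_1,\ldots,x_n]). \]
Choose numbers $C_0$ and $C_1$, unary functions $C_2$ and $C_3$, and binary functions $C_4$ and $C_5$. We take them primitive recursive and injective, with disjoint ranges, and with values larger than their arguments. Consider the equations
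\begin{align*}
\sy{ev}(C_0,x) &= 0 & \sy{ev}(C_1,x) &= x \\
\sy{ev}(C_2(y),x) &= \sy{fst}(\sy{ev}(y,x)) & \sy{ev}(C_3(y),x) &= \sy{snd}(\sy{ev}(y,x)) \\
\sy{ev}(C_4(y,z),x) &= \pr{\sy{ev}(y,x)}{\sy{ev}(z,x)} & \sy{ev}(C_5(y,z),x) &= \sy{op}(y,\sy{ev}(z,x)) \\
\sy{fst}\pr{x}{y} &= x & \sy{snd}\pr{x}{y} &= y.
\end{align*}
From a term $t$ of some $S_k$, with variables among $x_1,\ldots,x_n$, we compute a closed term $\code t$, built from numerals and the $C_i$, for which these equations prove $\sy{ev}(\code t,x) = t^\circ[x_i \leftarrow x.i]_i$. The values of the pairs $(\code\ell,\code r)$, for all rules of all the $S_k$, together with $(C_1,C_1)$, form a nonempty recursively enumerable set. It is therefore the set of pairs $(L(y),L'(y))$ for two primitive recursive functions $L$ and $L'$.

Let $E$ consist of the equations above, the defining equations of the finitely many primitive recursive functions involved, and
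\[ \sy{ev}(L(y),x) = \sy{ev}(L'(y),x) \qquad\qquad x \lhd y = x. \]
Each closed primitive recursive term is provably equal to its numeral. Taking a suitable numeral for $y$ and $[x_1,\ldots,x_n]$ for $x$, we get $E \vdash \ell^\circ = r^\circ$ for each rule.

The algebra of conversion classes of terms of $S_k$ is countable, and it is infinite by consistency. Transport it to $\mathbb N$ by any bijection. Interpret $\sy{op}(m_f,x)$ as $f(x.1,\ldots,x.n)$ in the algebra of the system that contains $f$, and as $0$ at the other first arguments. Give the primitive recursive symbols their usual meaning, and let $\lhd$ be the first projection. Define $\sy{ev}$ by recursion on its first argument, with value $0$ outside the ranges of the $C_i$. This is a model of $E$, since each algebra satisfies its own rules. So $E$ does not prove $x = y$, and $E \vdash t^\circ = u^\circ$ implies $t \equiv u$ for all terms of $S_k$.

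Finally, $\ell^\circ$ is not a variable and contains the variables of $r^\circ$. The system given by Lemma~\ref{lem_orient} therefore satisfies (1).
\end{proof}

\begin{corollary}
\label{cor_re}
One confluent system faithfully and directly defines all weakly orthogonal systems, that is, all left-linear systems whose critical pairs are trivial. No consistent system directly defines all confluent systems.
\end{corollary}

\begin{proof}
Weak orthogonality is decidable and implies confluence, which gives the first claim.

For the second, take a finitely presented semigroup with an undecidable word problem~\cite{Post}. View its generators as unary symbols, and its relations as rules in both directions, generating a conversion $\sim$. For words $\alpha$ and $\alpha'$, add a constant $e$ and the rules $k(\alpha(e),x,y) \lra x$ and $k(\alpha'(e),x,y) \lra y$. If the words are equal in the semigroup, this system is inconsistent.

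If they differ, it is confluent. Define $\nu(t)$ from the leaves upward, replacing $k(s,u,v)$ by $u$ when $s \sim \alpha(e)$, and by $v$ when $s \sim \alpha'(e)$. Since $\sim$ is contained in $\lras$, we have $t \lras \nu(t)$. Each step $t \lra t'$ gives $\nu(t) \sim \nu(t')$, so convertible terms have a common reduct.

An enumerable class of consistent systems containing all confluent ones would thus enumerate the pairs of unequal words, and the word problem would be decidable.
\end{proof}

\section{Conclusion}

Among finite first-order systems, the orthogonal constructor systems have a universal member for direct definability, while the orthogonal systems and the confluent systems have none. For orthogonal systems, the obstruction is that a finite orthogonal target offers only boundedly many independent ways of observing a term that may still collapse. One trivial overlap removes it.

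\paragraph{Practical application.} For the interpretations of~\cite{Tra}, no fixed theory with finitely many orthogonal rules and algebraic left-hand sides can receive all orthogonal first-order rules, however many axioms it has. Corollary~\ref{cor_yes} gives a finite theory that receives them all and reflects their conversion. It makes no claim about the additional axioms that a source may have. Theorem~\ref{thm_yes} also shows that translating one term by several, which serves in~\cite{Tra} to avoid $\Sigma$-types, increases the range of rules that a fixed target can express.

\paragraph{Theoretical application.} Theorem~\ref{thm_no} gives a lower bound on the dimension needed to interpret a system in a given orthogonal target. For $R_n$ in $\Ug$ this bound is linear in $n$, and our upper bound is quadratic. We leave open whether the weakly orthogonal systems have a weakly orthogonal universal member, and whether Theorem~\ref{thm_yes} extends to higher-order sources.

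\end{document}
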